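# Exact and Polynomial-Size Monotonicity Constraints for Lattice Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** Kraft and Gupta gave quadratic constraints that make a thresholded multilinear look-up table a monotonic classifier. Their constraints are necessary only for $D=2$ inputs. We give a necessary and sufficient finite test for every $D$. We then construct fixed quadratic constraints that are sufficient in every dimension, and necessary up to a perturbation of the table of relative size $\varepsilon$. There are at most $(C/\varepsilon)^{(D-2)/2}$ tests, which for fixed $\varepsilon$ is polynomial in the table size $N=2^D$. Among tests of this type, the count is optimal up to the absolute constant $C$. Removing the tolerance is costly: every exact description by polynomial inequalities in the table involves the hyperdeterminant, and under the Exponential Time Hypothesis the optimal time for exact verification is $N^{\Theta(\log\log N)}$. Finally, monotonic calibrated lattices express almost every monotonic lattice classifier for $D=3$, but miss an open set of them for every $D\ge4$.

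**Keywords** shape constraints · classification · quadratic constraints · sparse grids

## 1 Introduction

A classifier is monotonic in an input if raising that input never turns a positive decision into a negative one. For instance, a rule that flags a bridge for inspection should not withdraw the flag when the measured corrosion increases. Thresholding a monotonic score guarantees this behavior, but it constrains all level sets of the score, although only one determines the decision.

Kraft and Gupta [14] asked which constraints the decision alone requires when the score is a lattice model. Their main result (Theorem 4 there) is a quadratic sufficient condition, which is also necessary for two inputs. In their random samples it recognizes about 68% of the monotonic classifiers for $D=3$, and roughly a quarter for $D=4$. This leaves two questions. What is the exact condition for $D\ge3$? And how closely can a moderate number of quadratic constraints approach it? We answer both.

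### 1.1 Background on Lattices and Multilinear Constraints

A lattice model interpolates a table of values given at the vertices of a cube. The resulting function is monotonic exactly when adjacent table values are ordered [12]. Later work treats deep models [19] and multi-input shape constraints [13], again by constraining the score. We know of no improvement on the conditions of [14] for the classifier.

The closest mathematical work is in robust control, which studies planar images of boxes under multilinear maps. The condition of [14] can be viewed as a convex-hull test in the manner of Zadeh and Desoer [20]. De Gaston and Safonov [9] sharpen such tests by splitting the box, and Polyak and Kogan [15] obtain exact tests from critical points. Our Theorem 2 follows the latter idea.

The main new tool is a rounding lemma whose error does not depend on $D$. It combines the iterated rounding of Beck and Fiala [1] with sparse grids in the sense of Smolyak [18]. Dimension-free discretizations are known for sums of independent variables [8] and for the supremum norm of low-degree polynomials [2]. Here two functions must be controlled together, with no symmetry and no bound on their total degree.

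### 1.2 Main Contributions

First, Section 3.2 gives a necessary and sufficient condition for every $D$ and every table. For $D=3$ it consists of at most five $2\times2$ determinant tests per input.

Second, Section 3.3 proves our main result, Theorem 3. It gives $N^{O(\log(2/\varepsilon))}$ fixed quadratic constraints that accept only monotonic classifiers, and whose accepted set comes within $2\varepsilon$ of every normalized monotonic table. The corresponding distance for the conditions of [14] is at least $1/3$ for every $D\ge3$.

Third, Section 4 proves lower bounds on the number of such tests, on the degree of exact constraints, and on the time for exact verification.

Fourth, Section 5 settles the suggestion in [14, Section 6.2] that calibration cannot reproduce every monotonic classifier when $D\ge3$. The suggestion is correct, but the exceptions have positive measure only from $D=4$ onward.

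## 2 Preliminaries

Let $D\ge2$, $N=2^D$ and $n=D-1$. A table $v\in\mathbb R^N$ defines
$$f(\xi)=\sum_{x\in\{0,1\}^D}v_x\prod_{i=1}^D\xi_i^{x_i}(1-\xi_i)^{1-x_i},\qquad \xi\in[0,1]^D,$$
and the classifier $I_{f>0}$. These functions are exactly the *multilinear* ones, meaning affine in each variable. Distances between tables use $\|v\|=\max_x|v_x|$. A nonnegative multilinear function on a box that vanishes at an interior point is identically zero, because all interpolation weights are positive there.

Let $M_d$ be the set of tables whose classifier is monotonic in input $d$, and let $M=\bigcap_dM_d$. Fix $d$, and let $p,q\colon[0,1]^n\to\mathbb R$ be the restrictions of $f$ to $\xi_d=0$ and $\xi_d=1$. A *violation* is a point where $p>0\ge q$. Since $f$ is affine in $\xi_d$, we have $v\in M_d$ exactly when there is no violation [14, Lemma 2].

Let $e_d$ be the table of $2\xi_d-1$. The table $v-\varepsilon e_d$ has restrictions $p+\varepsilon$ and $q-\varepsilon$. The continuous function
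$$\mu(v)=\max_{\xi\in[0,1]^n}\min\{p(\xi),-q(\xi)\}$$
satisfies $\mu(v+\tau e_d)=\mu(v)-\tau$ and $\{\mu<0\}\subset M_d\subset\{\mu\le0\}$. Hence $M_d$ has interior $\{\mu<0\}$, and its boundary $\{\mu=0\}$ has measure zero.

We use two standard facts [3]. A semialgebraic set has finitely many connected components, each connected by continuous paths that are smooth except at finitely many points. The common zeros of two coprime polynomials have codimension at least two.

## 3 Constraints for Multilinear Interpolation

Each alternative in [14, Theorem 4] implies
$$\alpha p\le\beta q\ \text{ on }[0,1]^n\quad\text{for some }\alpha,\beta\ge0,\text{ not both zero}.\tag{1}$$

This is far from necessary. For $D=3$, give the vertices with $0,1,2,3$ ones the values $-\frac13,-1,1,\frac13$. If $p(x,y)>0$, then $x,y>\frac12$, and so $q(x,y)>0$. Thus the classifier is monotonic. However,
$$p(0,0)+p(1,1)=\tfrac23,\qquad q(0,0)+q(1,1)=-\tfrac23,$$
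so no table at distance less than $1/3$ satisfies (1). Adding unused inputs extends the example to all $D\ge3$.

### 3.1 The Segment Criterion

A *segment* is a subset of $[0,1]^n$ obtained by fixing all coordinates but one. A table *passes* on a segment if both of the following hold:

1. At each endpoint, $p\le0$ or $q>0$.
2. If the endpoints can be named $a,b$ so that $q(a)<0<q(b)$, then
$$p(a)q(b)\le p(b)q(a).\tag{2}$$

For a fixed segment, (2) is a quadratic constraint on $v$. For $D=2$ it is the determinant inequality of [14, Corollary 3].

**Lemma 1.** *A table passes on a segment if and only if the segment contains no violation.*

*Proof* Both $p$ and $q$ are affine on the segment. If the part where $q\le0$ is nonempty, it is a closed interval, and $p$ is largest at one of its ends. Such an end is either an endpoint of the segment or the zero of $q$ in the case $q(a)<0<q(b)$. At that zero, $p$ equals $(p(a)q(b)-p(b)q(a))/(q(b)-q(a))$. ∎

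### 3.2 Finitely Many Segments Are Necessary and Sufficient for Every $D$

For each face $F$ of $[0,1]^n$ of dimension $r+1\ge1$, including the cube itself, single out one free coordinate $t$. Write the points of $F$ as $(t,y)$ with $y\in[0,1]^r$. Put $p_t(y)=p(t,y)$, $q_t(y)=q(t,y)$ and
$$\Delta_F=p_0q_1-p_1q_0 .$$
Choose any one point $y$ in each connected component of $\{y\in(0,1)^r:\nabla\Delta_F(y)=0\}$, and call $[0,1]\times\{y\}$ a *critical segment*. For $r=0$, this is the edge $F$ itself. There are finitely many critical segments.

**Theorem 2.** *A table lies in $M_d$ if and only if it passes on all its critical segments.*

*Proof* Necessity follows from Lemma 1. For sufficiency, suppose that the table passes but has a violation. Let $F$ be a face of least dimension containing one. Edges are critical, so $\dim F\ge2$, and the relative boundary of $F$ contains no violation.

Write $\Delta=\Delta_F$. Reflecting $t$ only changes its sign, so by Lemma 1 we may assume that
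$$U=\{y\in[0,1]^r:q_0<0<q_1,\ \Delta>0\}$$
is nonempty. Each $y\in U$ gives a failing segment. Hence $U$ is an open subset of $(0,1)^r$.

We claim that $U=\{q_0\le0\le q_1,\ \Delta>0\}$. Indeed, if $q_0=0\le q_1$, then $p_0\le0$ and $\Delta=p_0q_1\le0$. If $q_0\le0=q_1$, then $p_1\le0$ and $\Delta=-p_1q_0\le0$.

It follows that $\Delta$ attains a maximum $c>0$ on $U$, and that $U\cap\{\Delta=c\}$ is compact. A maximizer is a critical point. Let $K$ be its component in the critical set. Differentiating along paths shows that $\Delta=c$ on $K$. Thus $K\cap U$ is nonempty, open and closed in $K$, so $K\subset U$. The critical segment chosen from $K$ therefore fails, a contradiction. ∎

For $D=3$ there are four edges and at most one further segment. Write $\Delta(y)=Ay^2+By+C$ for the full square. If $A\ne0$, the only candidate is $y=-B/(2A)$, where $\Delta=-(B^2-4AC)/(4A)$. If $A=B=0$, take $y=\frac12$. Since $A,B,C$ are quadratic in $v$, this describes $M_d$ exactly by sign conditions of degree at most four.

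### 3.3 Polynomially Many Quadratic Constraints Are Sufficient and Nearly Necessary

Critical segments move with the table. We now give a family that can be fixed before training. Let
$$G_m=\Big\{\frac{j^2}{2m^2},\ 1-\frac{j^2}{2m^2}\ :\ j=0,\dots,m\Big\}.$$
This set has $2m+1$ points, and $G_m\subset G_{2m}$. Fix an integer $k\ge7$. The *level* of a number is the least $\ell\ge0$ for which it lies in $G_{2^\ell k}$, or infinity if there is none. Let $\mathcal S_k$ consist of the segments whose $D-2$ fixed coordinates have levels summing to at most $D-2$.

Positive scaling does not change a classifier, so we normalize tables by $\|v\|\le1$.

**Theorem 3.** *Let $\varepsilon=48/k^2$. Call a table $v$ with $\|v\|\le1$ accepted if $v-\varepsilon e_d$ passes on every segment of $\mathcal S_k$. Then, for $\|v\|\le 1$:*

1. *If $v$ is accepted, then $v\in M_d$.*
2. *If all tables within distance $\varepsilon$ of $v$ lie in $M_d$, then $v$ is accepted.*
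3. *If $v\in M_d$, then $(1-\varepsilon)v+\varepsilon e_d$ is accepted and is within $2\varepsilon$ of $v$.*

*The number of segments is at most*
$$(D-1)(12k+4)^{D-2}\le(26k)^{D-2}\le N^{\log_2(26k)}.$$

Part 1 guarantees exact monotonicity on the whole cube. For several monotonic inputs, impose the constraints for each of them; parts 1 and 2 carry over. In particular, almost every normalized table in $M$ is accepted in all directions once $k$ is large.

The proof rests on the following lemma.

**Lemma 4.** *Let $p,q\colon[0,1]^n\to[-1,1]$ be multilinear. For every $\xi\in[0,1]^n$ there is a point $\zeta$ on a segment of $\mathcal S_k$ with*
$$p(\zeta)\ge p(\xi)-48/k^2,\qquad q(\zeta)\le q(\xi)+48/k^2 .$$

*Proof* Consecutive points of $G_m$ are at most $1/m$ apart. Moreover, moving from $t\in(0,1)$ toward a nearest endpoint of $[0,1]$ reaches $G_m$ within distance
$$\tfrac2m\sqrt{t(1-t)}.\tag{3}$$
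To see this, assume by symmetry that $t=u^2/2\le\frac12$ with $u>0$, and put $j=\lfloor mu\rfloor$. Then $t-j^2/(2m^2)\le u/m$, while $\sqrt{t(1-t)}\ge u/2$.

We move the point and freeze its coordinates one at a time, until only one is free. When $r\ge2$ coordinates are free, set
$$\ell_r=\lfloor\log_2(n/r)\rfloor,\qquad m=2^{\ell_r}k,\qquad\delta=2/m\le1 .$$
We claim that some free coordinate can be brought into $G_m$ while $p$ falls and $q$ rises by at most $9\delta^2/r$. If a free coordinate is already in $G_m$, no move is needed. So assume that none is, and let $\xi$ denote the current point.

*The case $r\ge3$.* Put $\sigma_i=\sqrt{\xi_i(1-\xi_i)}>0$ for each free $i$. For a set $S$ of free coordinates, let
$$p_S=\partial_Sp(\xi)\prod_{i\in S}\sigma_i,$$
where $\partial_S$ is the mixed partial derivative, and define $q_S$ likewise. Replace the free coordinates by independent Bernoulli variables $X_i$ with means $\xi_i$. The $p_S$ are the coefficients of $p(X)$ in the orthonormal basis $\prod_{i\in S}(X_i-\xi_i)/\sigma_i$. Parseval's identity gives $\sum_S(p_S^2+q_S^2)\le2$.

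A uniformly random triple of free coordinates contains a given set of size at least two with probability at most $6/(r(r-1))$. Hence some triple $T$ satisfies
$$\sum_{S\subset T,\ |S|\ge2}(p_S^2+q_S^2)\le\frac{12}{r(r-1)}\le\frac{18}{r^2}.\tag{4}$$

Choose $z\in\mathbb R^T$ with $\max_i|z_i|=1$ and
$$\sum_{i\in T}p_{\{i\}}z_i=\sum_{i\in T}q_{\{i\}}z_i=0.$$
Replacing $z$ by $-z$ if necessary, some coordinate with $|z_i|=1$ points toward its nearest endpoint. Move each $\xi_i$, $i\in T$, to $\xi_i+\tau\sigma_iz_i$, and stop at the first $\tau>0$ for which one of them lies in $G_m$. The point stays in the cube because $0,1\in G_m$, and $\tau\le\delta$ by (3).

The linear terms cancel, so $p$ changes by
$$\sum_{S\subset T,\ |S|\ge2}p_S\,\tau^{|S|}\prod_{i\in S}z_i .$$
There are four terms. By Cauchy–Schwarz and (4), the change has absolute value at most $2\sqrt{18}\,\delta^2/r<9\delta^2/r$. The same holds for $q$.

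*The case $r=2$.* In the plane of the free coordinates, choose a nonzero $z$ with $\nabla p\cdot z=0$ and $\nabla q\cdot z\le0$. Move along $z$ until a coordinate reaches $G_m$. Each coordinate moves by at most $1/m$, and the mixed second derivatives of $p$ and $q$ are at most $4$ in absolute value. So $p$ falls and $q$ rises by at most $4/m^2=\delta^2$. This proves the claim.

It remains to add up the errors and the levels. The integers $r$ with $\ell_r=\ell$ lie in an interval $(x/2,x]$, so their reciprocals sum to at most $1$. The total error is therefore at most
$$\frac{36}{k^2}\sum_{\ell\ge0}4^{-\ell}=\frac{48}{k^2}.$$
The levels of the frozen coordinates sum to at most
$$\sum_{r=1}^n\lfloor\log_2(n/r)\rfloor=\sum_{j\ge1}\lfloor n/2^j\rfloor\le n-1=D-2 .$$
Thus the final point lies on a segment of $\mathcal S_k$. ∎

*Proof of Theorem 3* If $v$ has a violation, Lemma 4 gives a point $\zeta$ on a segment of $\mathcal S_k$ with $p(\zeta)+\varepsilon>0\ge q(\zeta)-\varepsilon$. By Lemma 1, $v$ is not accepted. This proves part 1. Parts 2 and 3 follow from Lemma 1, because the tables being tested, $v-\varepsilon e_d$ and $(1-\varepsilon)v$ respectively, lie in $M_d$.

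There are $2k+1$ numbers of level zero and $2^\ell k$ of level $\ell\ge1$. Give a choice of fixed coordinates with total level $L$ the weight $4^{D-2-L}$, which is at least $1$ for an admissible choice. The number of segments in each of the $D-1$ directions is then at most
$$4^{D-2}\Big(2k+1+\sum_{\ell\ge1}2^\ell k\,4^{-\ell}\Big)^{D-2}=(12k+4)^{D-2}.$$
Finally, $D-1\le2^{D-2}$ and $24k+8\le26k$. ∎

## 4 How Far Can These Conditions Be Improved?

### 4.1 The Number of Segments Is Optimal

Theorem 3 uses at most $(C/\varepsilon)^{(D-2)/2}$ segments. No other fixed family does better, apart from the constant.

**Theorem 5.** *There is an absolute $c>0$ with the following property. Let $D\ge3$ and $0<\varepsilon\le\frac12$. Let $\mathcal S$ be a family of segments such that $v\in M_d$ whenever $\|v\|\le1$ and $v-\varepsilon e_d$ passes on all of $\mathcal S$. Then $|\mathcal S|\ge(c/\varepsilon)^{(D-2)/2}$.*

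*Proof* We hide a violation near an arbitrary $\zeta\in[0,1]^n$. All implied constants below are absolute. Put
$$y_j=(\xi_j-\zeta_j)/\sqrt n,\qquad s=\sum_jy_j,\qquad w=\sum_jy_j^2\le1.$$
For $0\le t\le\frac12$, expanding the logarithm gives
$$Z(t):=\prod_j(1+\mathrm ity_j)=\exp(\mathrm its)\big(1+t^2w/2+O(t^3w)\big).$$
For $0<a\le\frac12$, define
$$g=\operatorname{Re}Z(a)-1,\qquad h=\int_0^a\operatorname{Im}Z(t)\,\frac{dt}t .$$
Both are multilinear in $\xi$ and vanish at $\zeta$. With $\rho=\min(1,a|s|)$,
$$g=a^2w/2+O(\rho)+O(a^3w),\qquad h=\int_0^{as}\frac{\sin u}u\,du+O(a^2\rho)+O(a^3w).$$
The absolute value of the last integral lies between two positive constant multiples of $\rho$. So $g$ and $h$ are bounded by absolute constants, and for all small $a$ we have $|h|\ge c_1\rho-O(a^3w)$ with an absolute $c_1>0$. Choosing first a large constant $K$ and then a small constant $a$, we obtain
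$$g+K|h|\ge a^2w/4 .$$

Take a constant $L\ge2(|g|+K|h|)$, and let $v$ have restrictions
$$p=(Kh-g)/L+\varepsilon,\qquad q=(Kh+g)/L.$$
Then $\|v\|\le1$, and $\zeta$ is a violation. By hypothesis, some segment of $\mathcal S$ contains a point $\xi$ with $p>-\varepsilon$ and $q\le\varepsilon$. There $g+K|h|\le2L\varepsilon$, so
$$\|\xi-\zeta\|_2^2=nw\le R^2:=8L\varepsilon n/a^2.$$

Thus the Euclidean $R$-neighborhoods of the segments cover the cube. Within the cube, each has volume at most that of an $(n-1)$-dimensional ball of radius $R$. This is at most $(18R^2/(n-1))^{(n-1)/2}$, and $n/(n-1)\le2$. ∎

### 4.2 Exact Constraints Have Factorial Degree

The remaining lower bounds share one construction. Let $r=D-2\ge1$, and let $s$ be the mean of the coordinates of $y\in[0,1]^r$. Suppose that $T(y)=\kappa s^2+U(y)$, with $\kappa>0$ and $U$ multilinear. Define the multilinear function
$$f(y,t,u)=s+t-1+\eta u\big(U(y)+\kappa s(1-t)\big),\tag{5}$$
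where $\eta>0$ satisfies $\eta\kappa<1$ and $\eta r|\partial_iU|<1$ on the cube for all $i$. Its partial derivatives in $y$ and $t$ are positive. Taking $d$ to be the input $u$, we have
$$p=s+t-1,\qquad q=(1-\eta\kappa s)\,p+\eta T.\tag{6}$$
If $T>0$ on the cube, the table lies in $M$. If $T(y)<0$ for some $y\ne0$, then a value of $t$ slightly above $1-s$ gives a violation.

Let $v^*$ be the table obtained from $T=\sum_i(y_i-\frac12)^2$ and $\kappa=r^2$. By (6), the center of $[0,1]^n$ is the only point with $p\ge0\ge q$. So $\mu(v^*)=0$, with the center as unique maximizer. Near $v^*$ the derivatives in $y$ and $t$ remain positive, so $M$ and $M_d$ coincide there.

The *hyperdeterminant* $\operatorname{Det}$ is an irreducible polynomial in $v$. It vanishes exactly when all partial derivatives of $\sum_xv_x\prod_iz^{(i)}_{x_i}$ vanish at some tuple of nonzero vectors $z^{(i)}\in\mathbb C^2$. Its degree is $D!$ times the coefficient of $x^D$ in $\exp(-2x)/(1-x)^2$ [11, Chapter 14]. This equals $2,4,24,128$ for $D=2,3,4,5$, and is asymptotic to $\exp(-2)(D+1)!$.

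**Theorem 6.** *Let $D\ge3$. In any description of $M_d$ or $M$ by a finite Boolean combination of sign conditions on polynomials in $v$, one of the polynomials is a nonzero multiple of $\operatorname{Det}$. In particular, quadratic constraints on the table cannot be exact, and for $D=3$ the least possible degree is four.*

*Proof* Let $\Gamma$ be the part of $\{\mu=0\}$ in a small ball around $v^*$. It lies in the boundary of both sets. Its dimension is $N-1$, because $v\mapsto v+\mu(v)e_d$ maps a neighborhood of $v^*$ into $\Gamma$ and preserves the projection along $e_d$.

For $v\in\Gamma$, a maximizer $\xi$ of $\min\{p,-q\}$ is near the center. It is therefore interior, and $\nabla p,\nabla q$ are nonzero there. Both $p$ and $q$ vanish at $\xi$, and $\nabla q=\lambda\nabla p$ for some $\lambda$, since otherwise a small move would make $\min\{p,-q\}$ positive. The vectors $z^{(i)}=(1-\xi_i,\xi_i)$ for $i\ne d$ and $z^{(d)}=(-\lambda,1)$ now show that $\operatorname{Det}(v)=0$.

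The product of the nonzero polynomials in the description vanishes on the boundary, and hence on $\Gamma$. It cannot be coprime to $\operatorname{Det}$. By irreducibility, $\operatorname{Det}$ divides one of them. Degree four is attained for $D=3$ in Section 3.2. ∎

### 4.3 Exact Verification Takes Superpolynomial Time

Solvability over the reals of $O(D)$ polynomial inequalities of degree at most $D$ in at most $D$ variables can be decided in time $D^{O(D)}$ times a polynomial in the coefficient bit length [16]. Applied to violations, this decides monotonicity of the tables below in time $N^{O(\log\log N)}$.

For the matching lower bound, we use a theorem of Cygan et al. [7, Theorem 3 and the remarks following it]. Under the Exponential Time Hypothesis (ETH), one cannot decide in time $2^{o(m\log m)}$ whether one $m$-vertex graph is isomorphic to a subgraph of another.

**Theorem 7.** *Under ETH, membership in $M_d$ or in $M$ cannot be decided in time $N^{o(\log\log N)}$. This holds for integer tables with $O(D\log D)$-bit entries whose function $f$ is increasing in all inputs other than $d$.*

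*Proof* Let $G,H$ be graphs on $\{1,\dots,m\}$. For $x\in[0,1]^m$, put
$$R_j(x)=\prod_l(x_l-j/m),\qquad L_{ij}(x)=\prod_{l\ne i}(x_l-j/m).$$
For $y=(y^1,\dots,y^4)\in[0,1]^{4m}$, define the multilinear function
$$W(y)=\sum_jR_j(y^1)R_j(y^2)+\sum L_{ij}(y^1)L_{ij}(y^2)L_{i'j'}(y^3)L_{i'j'}(y^4).$$
The second sum runs over all $(i,i',j,j')$ with $ii'\in E(G)$ and $jj'\notin E(H)$. Then $P(x)=W(x,x,x,x)$ is a sum of squares. If a permutation $\pi$ embeds $G$ in $H$, then $P$ vanishes at $x_i=\pi(i)/m$.

Conversely, suppose that $P(x)<\gamma:=(2m)^{-4m}$. Each $|R_j(x)|$ is less than $(2m)^{-m}$, so some coordinate is at distance less than $1/(2m)$ from each $j/m$. These $m$ intervals are disjoint. There is thus a permutation $\pi$ with $|x_i-\pi(i)/m|<1/(2m)$, and consequently $|L_{i\pi(i)}(x)|\ge(2m)^{-m}$. An edge sent to a non-edge would contribute at least $\gamma$ to $P$. Hence $\pi$ is an embedding.

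To tie the four blocks together, let
$$Q=\sum_i\sum_{a<b}(y^a_i-y^b_i)^2,\qquad\Lambda=m+m^4,\qquad K=3m\Lambda^2/\gamma,$$
and put $T=W+KQ-\gamma/2$. The partial derivatives of $W$ are bounded by $\Lambda$ in absolute value, so
$$W+KQ\ge P(y^1)-\Lambda\sqrt{3mQ}+KQ\ge P(y^1)-\gamma/4 .$$
Without an embedding, $T\ge\gamma/4$ everywhere. With one, $T=-\gamma/2$ at a nonzero point.

The function $T-3K(4ms)^2$ is multilinear, so (5) applies with $D=4m+2$ and $\eta=m^{-O(m)}$. The resulting table lies in $M$ if there is no embedding, and outside $M_d$ otherwise. It is computable in time $2^{O(m)}$. After clearing a common denominator, its entries have $O(m\log m)$ bits. Since $N^{o(\log\log N)}=2^{o(m\log m)}$, the theorem follows. ∎

## 5 Calibrated Lattices

Call a table *representable* if
$$f(\xi)>0\iff g(c_1(\xi_1),\dots,c_D(\xi_D))>0$$
for some monotonic multilinear $g$ and continuous nondecreasing surjections $c_i\colon[0,1]\to[0,1]$. This is the calibrated model of [14], where the nondegenerate two-input case is shown to be representable. In this section, subscripts on $f$ and $g$ denote partial derivatives. We need two observations.

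**(A)** Suppose that $f$ is represented by $(g,c)$, and that $f_i,f_j>0$ at an interior zero $\xi$, with $i\ne j$. Then $g(c(\xi))=0$ by continuity. The $i$th coordinates of nearby zeros fill a neighborhood of $\xi_i$, and at each such zero every small increase of input $i$ changes the label. So $c_i$ is strictly increasing near $\xi_i$, and $0<c_i(\xi_i)<1$.

**(B)** The Rayleigh difference $E_1=f_2f_3-ff_{23}$ (see [4]) does not depend on $\xi_2,\xi_3$, and has degree at most two in $\xi_1$. Define $E_2,E_3$ symmetrically, and hold any further inputs fixed. At zeros where $f_1,f_2,f_3>0$, we have $f_i=f_1f_2f_3/E_i$. Near such a point, the zero set is therefore a level set of
$$\varphi_1(\xi_1)+\varphi_2(\xi_2)+\varphi_3(\xi_3),\qquad\varphi_i'=1/E_i.\tag{7}$$

### 5.1 Three Inputs: Calibration Almost Always Suffices

**Theorem 8.** *For $D=3$, every table in the interior of $M$ is representable, even with $g$ affine. Some tables in $M$ are not representable.*

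*Proof* Let $v$ be interior. We may assume that its classifier is nonconstant, so $f(\mathbf 0)\le0<f(\mathbf 1)$. All partial derivatives are positive on the zero set $Z$. Indeed, $f=0$ and $f_d\le0$ would give $p\ge0\ge q$, contradicting $\mu(v)<0$.

Consequently, the polygonal path $\mathbf 0\to\xi\to\mathbf 1$ contains exactly one zero $z(\xi)$, with $f<0$ before it and $f>0$ after it. The map $z$ has a closed graph, so it is a continuous map of the cube onto $Z$. Thus $Z$ is connected.

Each $E_i$ is positive on the $i$th projection of $Z$, which is a compact interval. Define $\varphi_i$ there by (7), and extend it to a strictly increasing $C^1$ function on $[0,1]$. The sum $\Phi=\sum_i\varphi_i$ has a constant value $b$ on $Z$, and increases strictly along each of the paths above. Hence $f>0$ exactly when $\Phi>b$. Rescaling the $\varphi_i$ gives the calibrators.

For the second claim, put $y=\xi_2-\frac12$, $z=\xi_3-\frac12$ and $f=y+z-\xi_1yz$. We have $f_2,f_3>0$, and $y+z>0$ implies $y+z-yz>0$. So the table lies in $M$. In a representation, (A) would make $g$ vanish on a line in direction $1$ through the interior of the cube. The nonnegative multilinear function $g_1$ would then be identically zero. But the label depends on $\xi_1$ when $y=-z=\frac14$. ∎

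### 5.2 Four or More Inputs: Calibration Fails on an Open Set

**Theorem 9.** *For every $D\ge4$, some nonempty open subset of $\mathbb R^N$ lies in $M$ and contains no representable table.*

*Proof* Call $f$ *generic* if it is irreducible, depends on every input, and has the following property for every ordering of the inputs: the coefficients of $1,\xi_1,\xi_1^2$ in $E_1$ are linearly independent polynomials in $w=(\xi_4,\dots,\xi_D)$. Each condition fails only on a proper algebraic set. For the last one, this is shown by $f=(\xi_1+\xi_4)(\xi_2+\xi_3)$, which has $E_1=(\xi_1+\xi_4)^2$.

Consider generic tables near $v^*$ with $\mu<0$. They form a nonempty open subset of $M$, and all their partial derivatives are positive at zeros, as in Theorem 8. The function of $v^*$ changes sign at the center in both directions $y_1$ and $t$. So there is a fixed interval $J=[a,b]$, with $0<a<\frac12<b<1$, such that for all sufficiently near tables:

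- every point of $J$ is the $i$th coordinate of an interior zero, for each $i$;
- there is a zero in the interior of $J^D$.

Suppose that one of these generic tables is represented by $(g,c)$. Each $g_i$ is nonnegative and not identically zero, so it is positive in the open cube.

*Step 1: each $c_i$ is fractional linear on $J$.* By symmetry, take $i=1$. Fix an interior zero $\xi$ with $\xi_1\in J$. By (A), we can apply (B) both to $f$ at $\xi$ and to $g$ at $c(\xi)$. Call the resulting functions $\varphi_j$ and $\psi_j$, normalized to vanish at these points.

We use the classical uniqueness argument for additive representations (see [10]). The continuous functions $h_j=\psi_j\circ c_j\circ\varphi_j^{-1}$ vanish at $0$, and satisfy $\sum_jh_j(t_j)=0$ for small arguments with $t_1+t_2+t_3=0$. Setting one argument to zero gives $h_1(t)=h_2(t)=-h_3(-t)$. Thus $h_1$ is locally additive, and $h_1(t)=\lambda t$ with $\lambda>0$. It follows that $c_1$ is smooth near $\xi_1$, with positive derivative, and
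$$c_1'(x)\,E_1(x,w)=\lambda\,\widetilde E_1(c_1(x),c(w)),\tag{8}$$
where $\widetilde E_1$ is formed from $g$.

With $\xi_1$ fixed, $w$ can vary over an open set, by adjusting $\xi_2$. By genericity, three such values of $w$ make the $E_1(\cdot,w)$ a basis of the polynomials of degree at most two. Linear combinations of the three identities (8) give, near $\xi_1$,
$$c_1'=A(c_1),\qquad xc_1'=B(c_1),\qquad x^2c_1'=C(c_1),$$
with polynomials $A,B,C$ of degree at most two. The local inverse of $c_1$ is the rational function $B/A$. Its square is $C/A$, of degree at most two, so $B/A$ has degree one. Thus $c_1$ is fractional linear near every point of $J$, and hence on $J$.

*Step 2: an inequality of type (1) holds on $J^D$.* Let $m_i$ be the affine denominator of $c_i$, chosen positive on $J$. On $J^D$, the function $g(c(\xi))\prod_im_i(\xi_i)$ is a multilinear polynomial. It vanishes on an open piece of the hypersurface $f=0$, so it is divisible by $f$. Comparing degrees and signs, it is a positive constant times $f$. Monotonicity of $g\circ c$ in input $d$ now gives
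$$\alpha f|_{\xi_d=a}\le\beta f|_{\xi_d=b}\ \text{ on }J^{D-1},\qquad\alpha,\beta\ge0,\quad\alpha+\beta=1.\tag{9}$$

*Step 3: this is impossible near $v^*$.* Otherwise, by compactness, (9) holds for $v^*$ itself. Both sides then vanish at the center, so their nonnegative multilinear difference is identically zero. For $v^*$,
$$f=(1-u\eta\kappa s)\,p+u\eta T.$$
Points with $p=0<T$ give $\alpha a=\beta b$. Points with $T=0\ne p$ then give $\alpha=\beta$. This forces $a=b$, a contradiction. ∎

## 6 Conclusions

The two-input determinant test of Kraft and Gupta characterizes monotonic lattice classifiers in every dimension when it is applied on critical segments. Applied with a margin on a fixed sparse grid, it gives sufficient quadratic constraints whose gap to necessity is arbitrarily small, and whose number is polynomial in the table size for each fixed gap. Closing the gap entirely requires factorial degree and, under ETH, superpolynomial time. From four inputs onward, optimizing over monotonic classifiers also reaches an open set of models that single-cell monotonic calibrated lattices cannot express.

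These results are theoretical. Like the constraints of [14], ours are nonconvex, and the constants in Theorem 3 are large. Whether they improve accuracy in training, for single lattices or for ensembles [5], remains to be tested.
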